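# The Approximation Limits of Input-Convex Neural Networks: From Jensen Gaps to a Tight Size–Accuracy Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how well input-convex neural networks approximate the value function of a small linear program. For maximum-weight matching in $K_{n,n}$, we show that approximation within a factor $\alpha$ at polynomial depth requires size $2^{\tilde\Omega(n/\alpha^2)}$, and we construct networks of size $2^{\tilde O(n/\alpha^2)}$. At unrestricted depth, the lower bound is $2^{\tilde\Omega(\sqrt n/\alpha)}$. Both lower bounds allow weights of any magnitude and any convex nondecreasing activations. We also show that the Legendre conjugate of a network with one hidden layer can be exponentially hard to approximate.

## 1. Introduction and Motivation

An input-convex neural network (ICNN) is a network whose architecture makes the output a convex function of the input (Amos et al., 2017). ICNNs serve as surrogates in optimization (Liu et al., 2026). They are also used in optimal transport, where one network represents a potential and a second represents its Legendre conjugate (Makkuva et al., 2020). In both uses, the target is often the optimal value of a simple convex program.

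Formally, each neuron applies a convex nondecreasing activation to an affine function of the input plus a nonnegative combination of earlier neurons. Such networks approximate every finite convex function on compact sets, so the issue is their size.

The standard tool for size lower bounds is extension complexity: a small piecewise-linear ICNN is the value function of a small linear program (LP) (Hertrich & Loho, 2024). This tool says nothing when the target is itself the value of a small LP. Hertrich & Stargalla (2026) passed this barrier for *exact* computation, proving that bipartite perfect matching needs size $2^{\Omega(n)}$. They left lower bounds for *approximation* as an open problem, even for circuits made only of maxima, sums and positive scalars.

We solve this problem, with three results.

1) We determine the size needed to approximate bipartite matching within any factor $\alpha\le\sqrt n$ at polynomial depth, up to logarithmic factors in the exponent. At unrestricted depth, the best factor attainable with size $2^{n^{o(1)}}$ is $n^{1/2-o(1)}$.

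2) We prove a Jensen-type inequality that every small ICNN satisfies and an LP value function violates. It gives an explicit input distribution on which small ICNNs do essentially no better than predicting zero.

3) We show that polynomial-size ICNNs are not closed, even approximately, under Legendre conjugation or partial minimization.

## 2. Input-Convex Networks as Convex Circuits

A **convex circuit** of size $s$ is a list $z_1,\dots,z_s$ of functions $\mathbb R^d\to\mathbb R$ with output $f=z_s$. Each member is either affine or of the form
$$z=\varphi(z',z''),$$
where $z',z''$ are earlier members and $\varphi:\mathbb R^2\to\mathbb R$ is convex and nondecreasing in both arguments. Each gate may use a different $\varphi$. The depth $L\le s$ is the number of nodes on a longest path. An affine change of the input affects neither size nor depth.

An ICNN with $u\ge2$ neurons in $v$ layers is a convex circuit of size $O(u^2)$ and depth $O(v\log u)$. This covers ReLU, softplus and rank-2 maxout units, as well as skip connections. It also covers circuits of maxima, sums and positive scalars.

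Throughout, logarithms are in base 2, $n\ge2^{10}$, and
$$\Lambda=\log n,\qquad \kappa=\frac1{8\Lambda^2}.$$
The letters $c,c_1,c_2$ denote positive absolute constants. The graph $K_{n,n}$ has edge set $E=[n]^2$ and vertex set $V$, made of $n$ rows and $n$ columns. We identify a set of edges with its 0/1 matrix. We write $\mathbf 1$ for the all-ones matrix, $I_e$ for the matrix of the single edge $e$, and $|x|$ for the sum of the entries of a matrix $x\ge0$.

## 3. Approximate Matching with Convex Circuits

### 3.1 Problem Formulation

For $w\in\mathbb R^E$, let $M(w)$ be the largest weight of a matching in $K_{n,n}$, the empty matching included. This is the value of an LP with $n^2+2n$ inequalities. We say that $f$ is an **$\alpha$-approximation** if
$$M(w)/\alpha\le f(w)\le M(w)\qquad\text{for all }w\in\mathbb R^E. \tag{1}$$

**Theorem 3.1.** *If a convex circuit of size $s$ and depth $L$ is an $\alpha$-approximation, then*
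$$\log(sn)\,\log(Ln)\ \ge\ \frac{c\,n}{\alpha^2\Lambda^{11}}.$$
*In particular, $\log(sn)\ge\sqrt{cn}/(\alpha\Lambda^{11/2})$ at every depth.*

The proof is in Section 4.2. If $f$ is nondecreasing, it suffices to assume (1) for $w\ge0$. Indeed, $M(w)=M(w_+)$, so the theorem applies to $f(w_+)$, which needs only $O(n^2)$ more gates when $f$ is built from maxima, sums and positive scalars. We use this remark only for circuits of that kind.

### 3.2 The Jensen Gap as a Min-Sum Program

Negative input weights and general activations put convex circuits outside the usual monotone models. We handle both by passing from $f$ to its **Jensen gap**,
$$G_f(x)=\sum_{e}x_e\,f(I_e)-|x|\,f\big(x/|x|\big)\quad\text{for }x\in\mathbb R_+^E\setminus\{0\},\qquad G_f(0)=0.$$
For convex $f$, this function is nonnegative and positively homogeneous.

A **min-sum program** is a finite collection of positively homogeneous functions $\mathbb R_+^E\to\mathbb R_+$, called nodes, each with an integer depth. The nodes of depth 0 are the coordinates $x_e$. Every other node $h$ has the following property: for each $x^*\ne0$, there are at most six nodes $h_t$ of smaller depth and numbers $\lambda_t\ge0$ such that
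$$h\le\sum_t\lambda_th_t\ \text{ everywhere, with equality at }x^*. \tag{2}$$
The nodes and coefficients in (2) may depend on $x^*$. Induction on depth using (2) shows that every node is nondecreasing.

**Lemma 3.2.** *If $f$ is a convex circuit on $\mathbb R^E$ of size $s$ and depth $L$, then $G_f$ is a node of a min-sum program with at most $3sn^8$ nodes and depth at most $L+\lceil2\Lambda\rceil$.*

*Proof.* Appendix A. ∎

## 4. A Jensen-Type Inequality for Small Circuits

### 4.1 An Example of Two Hard Distributions

Let $\Delta=\{w\ge0:|w|=1\}$. Let $\mathrm{cost}(w)$ be the least weight of a perfect matching, and define
$$\psi(w)=1-n\,\mathrm{cost}(w).$$
This function is convex and maps $\Delta$ into $[0,1]$.

A vertex set $C\subseteq V$ *covers* an edge if it contains one of its endpoints. Let $\chi_C$ be the matrix of covered edges. For a perfect matching $\sigma$ and a vertex set $C$, put
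$$x_\sigma=\mathbf 1-\kappa\sigma,\qquad x_C=\mathbf 1-\chi_C.$$
For an integer $0\le m\le n/6$, let $\theta=6m/n$ and define four random points of $\Delta$:

- $X=x_\sigma/|x_\sigma|$, with $\sigma$ uniform.
- $Y=x_C/|x_C|$, with $C$ a uniform set of $m$ rows and $m$ columns.
- $U=I_e$, with $e$ uniform.
- $Z$ equals $U$ with probability $\theta$ and $Y$ otherwise.

Direct calculation gives $\psi(X)=\kappa(n-1)/(n-\kappa)$, $\psi(Y)=m^2/(n-m)^2$ and $\psi(U)=1$. Hence
$$\mathbb E\psi(X)\ge\kappa/2,\qquad \mathbb E\psi(Z)\le12m/n. \tag{3}$$
When $m$ is much smaller than $\kappa n$, the mean of $\psi$ is therefore much larger under $X$ than under $Z$.

### 4.2 The Inequality and the Lower Bounds

Small circuits always order the two distributions the other way.

**Theorem 4.1.** *Let $f$ be a convex circuit on $\mathbb R^E$ of size $s$ and depth $L$, and put*
$$m_0=c_1\Lambda^{7/2}\sqrt{n\log(sn)\log(Ln)},$$
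*where $c_1\ge1$ is a sufficiently large constant. If $m_0\le m\le n/6$, then $\mathbb Ef(X)\le\mathbb Ef(Z)$.*

*Proof.* Appendix D derives this from Lemma 3.2 and the next proposition. ∎

**Proposition 4.2.** *Let $h$ be a node of a min-sum program with $N$ nodes and depth at most $D\ge1$. There are a perfect matching $\sigma$ and a vertex set $C$ such that*
$$|C|\le c_2\Lambda^{7/2}\sqrt{n\log(NDn)\log(Dn)}\qquad\text{and}\qquad h(x_C)\le(1+1/n)\,h(x_\sigma).$$

*Proof sketch.* At each node, we compare $x_\sigma$ with almost every $x_C$, up to a linear correction supported on a few edges of $\sigma$. Corrections grow when nodes are combined, so we sort their edges by magnitude and shorten them.

If large corrections are common, many of them share their heavy edges and differ at the next magnitude. We replace their weights on the shared edges by a centerpoint. A random $C$ then covers enough of the remaining weight of one correction for that remainder to be discarded. Only a small fraction of the weight has to be covered, which allows an exponent nearly linear in $n$. Appendices B and C give the full proof.

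**Proof of Theorem 3.1.** Let $m=\lceil m_0\rceil\le2m_0$. If $m>n/6$, then $m_0>n/12$, and the claim follows because $\alpha\ge1$.

Otherwise, apply Theorem 4.1 to $g(w)=f(\mathbf 1-n^2w)$. We bound $g$ at the three kinds of points using (1).

- The matrix $\mathbf 1-n^2X$ has entries $\kappa(n-1)/(n-\kappa)$ on $\sigma$, so $g(X)\ge\kappa(n-1)/\alpha$.
- The positive entries of $\mathbf 1-n^2Y$ equal 1 and are covered by $C$, so $g(Y)\le2m$.
- All entries of $\mathbf 1-n^2U$ are at most 1, so $g(U)\le n$.

Thus $\kappa(n-1)/\alpha\le2m+\theta n=8m\le16m_0$. Squaring and rearranging proves the first claim. The second follows from $L\le s$. ∎

The same inequality bounds the average error.

**Theorem 4.3.** *Let $0<\eta<1$ and $m=\lfloor\eta\kappa n/50\rfloor$. Let $\mu$ be the equal mixture of the laws of $X$ and $Z$. If a convex circuit $f$ of size $s$ and depth $L$ satisfies*
$$\mathbb E_\mu|f-\psi|\le(1-\eta)\,\mathbb E_\mu\psi,$$
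*then $\log(sn)\log(Ln)\ge c\,\eta^2n/\Lambda^{11}$.*

*Proof.* Suppose $m\ge m_0$, and write $a=\mathbb E\psi(X)$ and $b=\mathbb E\psi(Z)$. By Theorem 4.1,
$$2\,\mathbb E_\mu|f-\psi|\ge\mathbb E(\psi-f)(X)+\mathbb E(f-\psi)(Z)\ge a-b.$$
Also $2\,\mathbb E_\mu\psi=a+b$. By (3), the relative error is at least $1-2b/a\ge1-48m/(\kappa n)>1-\eta$, a contradiction. Hence $m<m_0$, so $\eta\kappa n/50\le m+1\le2m_0$. ∎

The zero function has relative error 1, so the theorem applies to any fixed improvement over it. Since $\mathbb E_\mu\psi\ge\kappa/4$, it also applies, with $\eta=1/2$, to uniform error $1/(64\Lambda^2)$ on $\Delta$.

## 5. The Proposed Construction

**Theorem 5.1.** *For $1\le\alpha\le\sqrt n$, there is an $\alpha$-approximation of size $2^{O(n\Lambda/\alpha^2)}$ and depth $O(n\Lambda)$ that uses only maxima, sums and positive scalars.*

*Proof.* For $\alpha<8$, take the maximum over all matchings. Otherwise, let $q=\lfloor\alpha/4\rfloor$ and $r=1+\lfloor2n/q^2\rfloor=O(n/\alpha^2)$.

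Colour the vertices independently and uniformly with $q$ colours. Call an edge $e$ of a perfect matching $\sigma$ *kept* if it lies inside a colour class that contains at most $r$ edges of $\sigma$. The edge lies inside a class with probability $1/q$. Given this, the expected number of other edges of $\sigma$ in that class is at most $n/q^2$. By Markov's inequality, $e$ is kept with probability at least $1/(2q)$.

Draw $n^3$ independent colourings. By Chernoff's bound, a given pair $(\sigma,e)$ is kept in less than a $1/(4q)$ fraction of them with probability at most $e^{-n^3/(16q)}\le e^{-n^2}$. There are $n\cdot n!$ pairs, so we can fix colourings for which this never happens.

For each colouring and each class, take the largest weight of a matching of at most $r$ edges inside the class. Sum over classes and average over colourings to obtain $f$. The classes are disjoint, so $f\le M$.

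For the lower bound, extend an optimal matching to a perfect matching $\sigma$. The edges of the optimal matching have nonnegative weights, and in each colouring its kept edges are feasible choices. Hence $f\ge M/(4q)\ge M/\alpha$. The size is $n^{O(r)}$ and the depth is $O(r\Lambda)$. ∎

For any polynomial depth budget of at least $n^2$, Theorems 3.1 and 5.1 show that the logarithm of the optimal size is $n/\alpha^2$, up to powers of $\log n$.

## 6. Applications

### 6.1 Conjugation and Partial Minimization

**Corollary 6.1.** *There are ReLU ICNNs $F$ and $F'$, each with one hidden layer of at most $n^2+4n$ neurons, such that for $w\in\Delta$,*
$$F^*(w)=\min_{a,b\in\mathbb R^n}F'(w,a,b)=\psi(w).$$
*Theorem 4.3 therefore applies to the Legendre conjugate $F^*$ and to the partial minimum of $F'$.*

*Proof.* Fix $w\in\Delta$. LP duality gives $a,b$ with $\sum_ia_i+\sum_jb_j=\mathrm{cost}(w)$ and $\rho_{ij}:=w_{ij}-a_i-b_j\ge0$. Moreover, $\rho$ vanishes on an optimal perfect matching.

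Define
$$F'(w,a,b)=1-n\Big(\sum_ia_i+\sum_jb_j\Big)+n\sum_{i,j}(a_i+b_j-w_{ij})_+.$$
Keeping only the terms of an optimal matching in the last sum shows $F'\ge\psi$. The dual solution gives equality.

For the conjugate, shift the dual solution so that $\max_ia_i=0$. Then $b_j\in[0,1]$, $a_i\in[-1,0]$ and $\rho_{ij}\in[0,2]$. For $\xi\in\mathbb R^E$, let
$$\Pi(\xi)=\sum_{i,j}(-\xi_{ij})_++\sum_i\Big|\sum_j\xi_{ij}-1\Big|+\sum_j\Big|\sum_i\xi_{ij}-1\Big|.$$
Writing $w_{ij}=\rho_{ij}+a_i+b_j$ gives $\langle w,\xi\rangle+2\Pi(\xi)\ge\mathrm{cost}(w)$, with equality at an optimal matching. So $F(z)=2n\,\Pi(-z/n)-1$ satisfies $F^*(w)=\psi(w)$. ∎

### 6.2 Removing Constraints from a Markov Decision Process

The function $M(w)/n$ is the optimal value of a one-step constrained Markov decision process (MDP). Its actions are the edges, with rewards $w_e$, and one idle action with reward 0. Its $2n$ constraints say that each vertex is used with probability at most $1/n$. The next result limits any attempt to replace these constraints by additional states.

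**Corollary 6.2.** *Consider an unconstrained MDP with $S$ states, $A$ actions and horizon $T$. Suppose that its dynamics and initial law do not depend on $w$, and that its rewards are affine in $w$. If its optimal value, with or without entropy regularization, lies between $M(w)/(\alpha n)$ and $M(w)/n$ for all $w$, then*
$$\log(nTSA)\log(nT)\ge \frac{c\,n}{\alpha^2\Lambda^{11}}.$$

*Proof.* We follow the induction over ordinary and soft Bellman backups that Park et al. (2024) use to prove convexity in the reward weights. Each backup consists of nonnegative sums and a maximum or log-sum-exp, all of which split into binary convex nondecreasing gates. The value is thus a convex circuit of size $O(TS^2A)$ and depth $O(T\log(2SA))$. If $SA>2^n$, the claim is immediate. Otherwise, apply Theorem 3.1. ∎

## 7. Related Works

The closest work is Hertrich & Stargalla (2026). Their $2^{\Omega(n)}$ bound holds at every depth, but concerns exact computation with piecewise-linear gates. Hertrich & Loho (2024) prove the bound $2^{\Omega(\min\{n,1/\epsilon\})}$ for $(1+\epsilon)$-approximation of *non-bipartite* matching. It rests on extension complexity, which is polynomial in the bipartite case. They also convert a maxout ICNN that computes a monotone function into a monotone network, and Lemma 3.2 plays a similar role for arbitrary outputs and activations. Jukna & Seiwert (2020) prove approximation lower bounds for tropical circuits without scalar gates. Bakaev et al. (2025) study the depth of ICNNs.

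Proposition 4.2 follows the approximation method of Razborov (1985), which Pudlák (1997) extended to monotone real circuits. Cavalar et al. (2025) used this method to prove a $2^{n^{1/3-o(1)}}$ bound for monotone Boolean circuits for matching. We borrow their passage from matchings to vertex sets. A preprint of Rao (2026), which we cite from memory and do not use, raises that exponent to about $\sqrt n$ and allows a gap in the matching size.

Appendix B uses spread families as in Alweiss et al. (2021), and combines a second moment with concentration as in Frieze (1990). The ingredients specific to our proof are the Jensen-gap program and the weighted corrections shortened by centerpoints.

## 8. Conclusion

We have shown that the value function of a small LP can be exponentially hard for ICNNs to approximate, and we have determined the trade-off for bipartite matching at polynomial depth. The bounds are asymptotic, and we have not optimized constants or logarithms. Two questions remain. At unrestricted depth, the exponent lies between $\sqrt n/\alpha$ and $n/\alpha^2$, up to logarithms. Also, for networks with negative input weights, Theorem 3.1 uses (1) on signed inputs, and we do not know whether nonnegative inputs suffice.

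## References

- Alon, N., Spencer, J. *The Probabilistic Method.* Wiley, 4th edition, 2016.
- Alweiss, R., Lovett, S., Wu, K., Zhang, J. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- Amos, B., Xu, L., Kolter, J. Z. Input convex neural networks. *ICML*, 2017.
- Bakaev, E., Brunck, F., Hertrich, C., Reichman, D., Yehudayoff, A. On the depth of monotone ReLU neural networks and ICNNs. Preprint, 2025.
- Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., Sokolov, D. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
- Frieze, A. On the independence number of random graphs. *Discrete Mathematics*, 1990.
- Hertrich, C., Loho, G. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.
- Hertrich, C., Stargalla, M. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.
- Jukna, S., Seiwert, H. Approximation limitations of pure dynamic programming. *SIAM Journal on Computing*, 2020.
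- Liu, Y., Kronqvist, J., Oliveira, F. Input convex neural networks as surrogates in mathematical optimisation. arXiv:2608.09707, 2026.
- Makkuva, A., Taghvaei, A., Oh, S., Lee, J. Optimal transport mapping via input convex neural networks. *ICML*, 2020.
- Park, G., Byeon, W., Kim, S., Havakuk, E., Leshem, A., Sung, Y. The max-min formulation of multi-objective reinforcement learning: From theory to a model-free algorithm. *ICML*, 2024.
- Pudlák, P. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 1997.
- Rado, R. A theorem on general measure. *Journal of the London Mathematical Society*, 1946.
- Rao, A. Monotone circuit lower bounds from spread matchings. Preprint, 2026.
- Razborov, A. Lower bounds on monotone complexity of the logical permanent. *Matematicheskie Zametki*, 1985.

## Appendix A. Proof of the Jensen-Gap Reduction (Lemma 3.2)

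We create a node $G_z$ for each member $z$ of the circuit. If $z$ is affine, then $G_z=0$, and (2) holds with an empty sum.

Let $z=\varphi(z',z'')$. Fix $x^*\ne0$ and put $w^*=x^*/|x^*|$. Let $(\lambda',\lambda'')$ be a subgradient of $\varphi$ at $(z'(w^*),z''(w^*))$. It is nonnegative because $\varphi$ is nondecreasing. For a suitable constant $\gamma$, the function
$$b=z-\lambda'z'-\lambda''z''-\gamma$$
is nonnegative everywhere and vanishes at $w^*$. The map $z\mapsto G_z$ is linear and sends constants to zero. With $\bar b=(b(I_e))_{e\in E}$, we get for $x\neq0$
$$G_z(x)=\lambda'G_{z'}(x)+\lambda''G_{z''}(x)+\langle\bar b,x\rangle-|x|\,b(x/|x|).$$
Therefore $G_z\le\lambda'G_{z'}+\lambda''G_{z''}+\langle\bar b,\cdot\rangle$, with equality at $x^*$.

The vector $\bar b$ depends on $x^*$, but it always lies in the cone
$$K_z=\mathbb R_+^E\cap\mathrm{span}\big\{\mathbf 1,\ (z(I_e))_e,\ (z'(I_e))_e,\ (z''(I_e))_e\big\}.$$
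This is a pointed polyhedral cone of dimension at most 4. Within the span, each extreme ray is determined by the vanishing of at most three coordinates, so there are at most $n^6$ extreme rays. By Carathéodory's theorem, $\bar b$ is a nonnegative combination of at most four of their generators.

For each generator $v$, add the linear form $\langle v,x\rangle$ to the program. A binary tree of partial sums does this with at most $n^2$ nodes and depth $\lceil2\Lambda\rceil$. Now (2) holds for $G_z$ with at most six nodes. Give $G_z$ the depth of $z$ plus $\lceil2\Lambda\rceil$. The total number of nodes is at most $n^2+s(1+n^8)\le3sn^8$. ∎

## Appendix B. Proof of a Covering Lemma

A *$p$-random set* contains each vertex of $V$ independently with probability $p$.

We use Talagrand's inequality in the following form (Alon & Spencer, 2016, Theorem 7.7.1). Let $\Phi$ be an integer-valued function of independent coordinates that changes by at most 1 when one coordinate changes. Suppose that whenever $\Phi\ge b$ for an integer $b\ge1$, the values of some $b$ coordinates already force $\Phi\ge b$. Then, for $t\ge0$,
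$$\Pr[\Phi\le b-t\sqrt b]\ \Pr[\Phi\ge b]\le e^{-t^2/4}.$$

**Lemma B.1.** *Let $\mathcal F$ be a family of at least $(n/1024)^\ell$ matchings, each with $\ell\ge1$ edges. Let $2^{12}\sqrt{\ell/n}\le p\le1$. With probability at least $1-\exp(-2^{-17}p\sqrt{n\ell}/\Lambda)$, a $p$-random set covers at least $\ell/(2\Lambda)$ edges of some member of $\mathcal F$.*

*Proof.* Put $W=\sqrt{n/\ell}/128$, so that $W\ge pW\ge32$. Let $\mathcal G$ be the family of vertex sets of members of $\mathcal F$. Each vertex set carries at most $\ell!\le\ell^\ell$ matchings, so $|\mathcal G|\ge(4W)^{2\ell}$.

Choose an inclusion-maximal set $K$ that is contained in at least a $W^{-|K|}$ fraction of the members of $\mathcal G$. Let $\mathcal L=\{G\setminus K:K\subseteq G\in\mathcal G\}$, whose members have size $b=2\ell-|K|$. By maximality, every set $J$ is contained in at most a $W^{-|J|}$ fraction of the members of $\mathcal L$. Also $(2n)^b\ge|\mathcal L|\ge4^{2\ell}$, which gives $b\ge2\ell/\Lambda$.

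Let $q=32/W\le p$, and let $C'$ be $q$-random. Let $\nu$ count the members of $\mathcal L$ contained in $C'$. For independent uniform $G,G'\in\mathcal L$,
$$\frac{\mathbb E\nu^2}{(\mathbb E\nu)^2}=\mathbb E\,q^{-|G\cap G'|}\le\sum_{j=0}^b\binom bj(qW)^{-j}\le e^{b/32}.$$
Thus $\Phi=\max_{G\in\mathcal L}|G\cap C'|$ satisfies $\Pr[\Phi\ge b]\ge e^{-b/32}$. Talagrand's inequality with $t=\sqrt b/2$ gives
$$\Pr[\Phi\le b/2]\le e^{-b/32}\le e^{-\ell/(16\Lambda)}.$$
If $\Phi>b/2$, then $C'$ contains more than $\ell/\Lambda$ vertices of some matching in $\mathcal F$. It therefore covers at least $\ell/(2\Lambda)$ of its edges.

A $p$-random set can be coupled to contain $\lfloor p/q\rfloor\ge pW/64$ independent copies of $C'$. They all fail with probability at most $\exp(-pW\ell/(1024\Lambda))$, which is the stated bound. ∎

## Appendix C. Proof of the Comparison Bound (Proposition 4.2)

We use the centerpoint theorem (Rado, 1946). For every nonempty finite multiset in $\mathbb R^j$, there is a point of its convex hull such that each closed half-space containing this point contains at least a $1/(j+1)$ fraction of the multiset.

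### C.1 Certificates

Set
$$\delta=\frac1{2nD},\qquad R=\lceil\log(n^2D)\rceil,\qquad k=\lceil\Lambda^2R+\log(4N)\rceil,\qquad p=2^{23}\Lambda^{5/2}\sqrt{kR/n}.$$
We will find $C$ with $|C|\le5pn$, which is the claimed bound. If $p>1$, take $C=V$, since $h(x_V)=h(0)=0$. Assume now that $p\le1$. Then $R\le k\le pn$ and $p\ge1/n$.

We maintain a set $\Sigma$ of perfect matchings and a family $\mathcal B$ of vertex sets. Initially they contain everything, and they only shrink. We measure $\Sigma$ by the uniform law and $\mathcal B$ by the law of a $p$-random set. The set $V$ is never removed from $\mathcal B$.

A pair $(y,t)\in\mathbb R_+^E\times\mathbb R$ is a **certificate** for a node $h$ if
$$h(x_C)+\langle y,\chi_C-\kappa\mathbf 1\rangle\le t\qquad\text{for all }C\in\mathcal B. \tag{4}$$
It remains a certificate when $\mathcal B$ shrinks or $t$ increases. We process the nodes in order of depth and maintain the following.

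**Invariant.** For every processed node $h$ of depth $j$ and every $\sigma\in\Sigma$, there is a certificate $(y,(1+\delta)^jh(x_\sigma))$ with $y$ supported on at most $k$ edges of $\sigma$.

Processing one node will remove measure at most $2^{-k}$ from $\Sigma$ and at most $n^{-2k}$ from $\mathcal B$. Note that $(1+\delta)^D\le1+1/n$.

For a coordinate $h=x_e$, take $y=I_e$ if $e\in\sigma$, and $y=0$ otherwise. The left side of (4) equals $1-\kappa$ in the first case and is at most 1 in the second, as required.

### C.2 Processing a Node

Let $h$ have depth $j\ge1$, and put $H=h(\mathbf 1)$. If $H=0$, then $y=0$ works, so assume $H>0$. Monotonicity and homogeneity give
$$(1-\kappa)H\le h(x_\sigma)\le H. \tag{5}$$

**Step 1. Combining.** Fix $\sigma\in\Sigma$ and apply (2) at $x^*=x_\sigma$. Add the certificates of the nodes $h_t$ with coefficients $\lambda_t$. This gives a certificate $(y,(1+\delta)^{j-1}h(x_\sigma))$ for $h$, supported on at most $6k$ edges of $\sigma$. Taking $C=V$ in (4) gives $(1-\kappa)|y|\le(1+1/n)H$, so $|y|\le2H$.

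Set to zero all entries with $y_e\le2^{1-R}H$. By (5), this raises the left side of (4) by at most
$$\kappa n2^{1-R}H\le\delta H/2\le\delta h(x_\sigma).$$
We obtain a certificate with $t=(1+\delta)^jh(x_\sigma)$. Give each remaining edge the **level** $i\in[R]$ for which
$$2^{1-i}H<y_e\le2^{2-i}H. \tag{6}$$

**Step 2. Records.** A **term** is a matching of at most $6k$ edges with a level assigned to each edge. There are at most $(n^2R+1)^{6k}\le n^{24k}$ terms.

For each term $\tau$ that arose in Step 1, record a certificate $(y_\tau,t_\tau)$ with the smallest $t$ among those that produced $\tau$. For all other terms, put $t_\tau=\infty$. Every finite record will remain a certificate whose support and levels are given by its term.

The **prefixes** of $\tau$ are the terms $\tau_{<i}$ formed by its edges of level less than $i$, for $1\le i\le R+1$. Call $\tau$ **minimal** if $t_\tau$ is finite and $t_\tau<t_\pi$ for every prefix $\pi\ne\tau$.

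The **profile** of a term is $(\ell_1,\dots,\ell_R)$, where $\ell_i$ counts its edges of level $i$. For a profile with total $\ell\in(k,6k]$, call level $i$ **good** if
$$\ell_i\ge\frac k{R\Lambda}\qquad\text{and}\qquad\sum_{i'>i}2^{i-i'}\ell_{i'}\le\Lambda\ell_i. \tag{7}$$
Levels violating the first condition hold at most $\ell/\Lambda$ edges in total. So do levels violating the second, because $\sum_i\sum_{i'>i}2^{i-i'}\ell_{i'}\le\ell$. Thus at most $2\ell/\Lambda$ edges lie outside good levels. By the choice of $k$, a good level has $\ell_i\ge\Lambda$, so $2^{\ell_i}\ge n$.

**Step 3. Shortening.** Repeat the following operation while it applies. Suppose there are a profile with total in $(k,6k]$, a good level $i$ and a term $\pi$ with this property:

> The minimal terms $\tau$ with that profile and with $\tau_{<i}=\pi$ have at least $(n/512)^{\ell_i}$ distinct level-$i$ matchings.

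Choose one such term for each of these matchings, and call the collection $\mathcal T$. For $\tau\in\mathcal T$, write $y_\tau=y'_\tau+y''_\tau$, where $y'_\tau$ is the part on $\pi$.

Let $\bar y$ be a centerpoint of the vectors $y'_\tau$. They lie in a space of dimension at most $n-1$, since $\pi$ has at most $n-1$ edges. The point $\bar y$ is in their convex hull, so it satisfies (6) with the levels of $\pi$. For every $C$, the collection
$$\mathcal T_C=\{\tau\in\mathcal T:\langle y'_\tau-\bar y,\ \chi_C-\kappa\mathbf 1\rangle\ge0\}$$
has at least $|\mathcal T|/n\ge(n/1024)^{\ell_i}$ members.

The collection $\mathcal T_C$ depends only on which vertices of $\pi$ lie in $C$, and the level-$i$ matchings avoid these vertices. We may therefore condition on that part of $C$ and apply Lemma B.1. Its hypothesis on $p$ holds because $\ell_i\le6k$. By (7), its failure probability is at most
$$\exp\Big(-2^{-17}p\sqrt{nk/(R\Lambda)}\big/\Lambda\Big)=e^{-64k\Lambda}\le n^{-50k}.$$
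Remove the failing sets from $\mathcal B$. The set $V$ covers every edge, so it does not fail.

For each remaining $C$, some $\tau\in\mathcal T_C$ has at least $\ell_i/(2\Lambda)$ covered edges at level $i$. By (6) and (7),
$$\langle y''_\tau,\chi_C\rangle\ge\frac{2^{-i}H\ell_i}{\Lambda},\qquad \kappa|y''_\tau|\le\kappa\,2^{2-i}H(1+\Lambda)\ell_i\le\frac{2^{-i}H\ell_i}{\Lambda}.$$
Thus $\langle y''_\tau,\chi_C-\kappa\mathbf 1\rangle\ge0$. Since $\tau\in\mathcal T_C$, we conclude that
$$h(x_C)+\langle\bar y,\chi_C-\kappa\mathbf 1\rangle\le h(x_C)+\langle y_\tau,\chi_C-\kappa\mathbf 1\rangle\le t_\tau\le\bar t:=\max_{\tau'\in\mathcal T}t_{\tau'}.$$
So $(\bar y,\bar t)$ is a certificate. The terms in $\mathcal T$ are minimal and have $\pi$ as a proper prefix, so $\bar t<t_\pi$. Replace the record of $\pi$ by $(\bar y,\bar t)$.

Each operation strictly lowers one recorded value to one of the at most $n^{24k}$ initial finite values. Hence there are at most $n^{48k}$ operations. Together they remove measure at most $n^{-2k}$ from $\mathcal B$.

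**Step 4. Counting.** When the process stops, fix a profile with total $\ell\in(k,6k]$ and count its minimal terms level by level. Given the earlier levels, a good level has fewer than $(n/512)^{\ell_i}$ choices. Any other level has at most $n^{2\ell_i}$. The count is therefore at most
$$(n/512)^\ell\,n^{4\ell/\Lambda}=(n/32)^\ell.$$
There are at most $2^{\ell+R}\le4^\ell$ profiles with total $\ell$. A uniform perfect matching contains a given matching of $\ell$ edges with probability $(n-\ell)!/n!\le(e/n)^\ell$. So the probability that it contains a minimal term with more than $k$ edges is at most
$$\sum_{\ell>k}(e/8)^\ell\le2^{-k}.$$
Remove these perfect matchings from $\Sigma$.

For a remaining $\sigma$, consider the prefixes of its term from Step 1, including the term itself. Among those with the smallest recorded value, choose the shortest. This prefix is minimal and contained in $\sigma$, so it has at most $k$ edges. Its recorded value is at most $(1+\delta)^jh(x_\sigma)$. The invariant now holds for $h$.

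### C.3 Completing the Proof

Since $4N\le2^k$, all nodes together remove measure at most $1/4$ from $\Sigma$ and at most $n^{-k}/4$ from $\mathcal B$.

Choose $\sigma\in\Sigma$, and let $y$ be its certificate vector at the node $h$ of the proposition. Let $K$ be the set of at most $k$ rows met by the support of $y$. By independence and Markov's inequality, a $p$-random set satisfies $K\subseteq C$ and $|C\setminus K|\le4pn$ with probability at least $p^k/2\ge n^{-k}/2$. Hence some such $C$ belongs to $\mathcal B$.

This set has at most $5pn$ vertices and covers the support of $y$, so $\langle y,\chi_C-\kappa\mathbf 1\rangle\ge0$. Now (4) gives $h(x_C)\le(1+1/n)h(x_\sigma)$. ∎

## Appendix D. Proof of the Jensen-Type Inequality (Theorem 4.1)

Let $h=G_f$ and $H=h(\mathbf 1)$. By Lemma 3.2, $h$ is a node of a min-sum program. In particular, its values at all $x_\sigma$ and $x_C$ lie in $[0,H]$.

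**Step 1. Symmetrizing.** Let $\bar h$ be the average of $n^4$ copies of $h$, each with its rows and columns permuted independently and uniformly. Fix a point $x_\sigma$ or $x_C$. By Hoeffding's inequality, $\bar h$ differs there from its expectation by more than $H/n$ with probability at most $2e^{-2n^2}$. There are at most $n!+4^n$ such points, so we can fix permutations for which this happens at none of them.

The function $\bar h$ is a node of a min-sum program with $O(sn^{12})$ nodes and depth $L+O(\Lambda)$. For $c_1$ large enough, Proposition 4.2 gives $\sigma$ and $C$ with $|C|\le m$ and
$$\bar h(x_C)\le\bar h(x_\sigma)+H/n.$$
Enlarge $C$ to exactly $m$ rows and $m$ columns, which cannot increase $\bar h(x_C)$. Random row and column permutations make $\sigma$ and this $C$ uniform. So, under the laws of Section 4.1,
$$\mathbb E\,h(x_C)\le\mathbb E\,h(x_\sigma)+3H/n\le(1+4/n)\,\mathbb E\,h(x_\sigma), \tag{8}$$
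where the last step uses (5).

**Step 2. Returning to $f$.** By symmetry and the definition of $G_f$,
$$\mathbb E\,h(x_C)=(n-m)^2\big(\mathbb Ef(U)-\mathbb Ef(Y)\big),\qquad \mathbb E\,h(x_\sigma)=(n^2-\kappa n)\big(\mathbb Ef(U)-\mathbb Ef(X)\big).$$
Both differences are nonnegative, because $h\ge0$. Since $m\ge1$, we have $(1-m/n)^2/(1+4/n)\ge1-6m/n=1-\theta$. Hence (8) gives
$$\mathbb Ef(U)-\mathbb Ef(X)\ge(1-\theta)\big(\mathbb Ef(U)-\mathbb Ef(Y)\big).$$
Rearranging yields $\mathbb Ef(X)\le\theta\,\mathbb Ef(U)+(1-\theta)\,\mathbb Ef(Y)=\mathbb Ef(Z)$. ∎
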